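# A Short Proof of the Regret Bound for Sparse Linear Bandit via Best Subset Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Chen, Fang, Wang and Li combine best subset selection with SupLinUCB to obtain $\tilde O(\sqrt{sT})$ regret for the $s$-sparse linear bandit with finitely many random actions. We give a short, self-contained proof of their theorem, for the same algorithm, assumptions and tuning. The main step bounds the signal missed by best subset selection by integrating one exponential inequality against a Gaussian density. No matrix concentration inequality, eigenvalue bound or self-normalized inequality is invoked. The proof also shows that two periods of pure exploration per epoch suffice, which reduces the lower-order term from $s^{7/2}$ to $s$.

## 1 Introduction

Contextual bandits describe decisions, such as recommending items or assigning treatments, that must be made while their effects are still being learned. In the linear model, period $t$ offers $k$ actions with covariates $X_{t,1},\dots,X_{t,k}\in\mathbb R^d$. The learner chooses $i_t$ and receives a reward $Y_t$. Writing $X_t=X_{t,i_t}$, the reward and the regret are
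$$
Y_t=\langle X_t,\theta^*\rangle+\varepsilon_t,\qquad R_T=\sum_{t=1}^T\Delta_t,\qquad \Delta_t=\max_i\langle X_{t,i}-X_t,\theta^*\rangle .
$$

The dimension $d$ may far exceed $T$, but $\theta^*$ has at most $s$ nonzero entries. For random covariates with independent coordinates, the main theorem of Wang et al. (2020, Theorem 2) states that their Sparse-SupLinUCB algorithm has regret $\tilde O(\sqrt{sT})$, with only logarithmic dependence on $d$ and $k$. This paper reproves that theorem. All numbering refers to the arXiv version; we have not compared it with the journal version (Chen et al., 2024).

### 1.1 Literature Review

In low dimensions, Auer (2002) and Chu et al. (2011) obtain regret $\tilde O(\sqrt{dT})$ by splitting the data into groups within which the noises remain independent. In the sparse setting, Ren and Zhou (2020) obtain $\tilde O(\sqrt{sT})$ for a greedy Lasso policy, under a diversity condition whose constants may depend on $k$. The methods of Foster and Rakhlin (2020) and Flynn et al. (2025) allow adversarial covariates but pay a factor $\sqrt k$. These results concern other policies and do not imply the theorem considered here.

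Our tools have precedents. Averaging an exponential inequality for the excess loss over a prior is standard in information-theoretic and PAC-Bayesian risk bounds (Zhang, 2006; Audibert and Catoni, 2009). Its Gaussian form is the method of mixtures (de la Peña et al., 2004; Abbasi-Yadkori et al., 2011). The observation that unselected coordinates act as fresh noise is due to Wang et al. (2020). Lin et al. (2023) study least squares under such partial adaptivity, with sample size at least of order $d^2$. Our Steps 2 and 3 write out the argument of Auer and Chu et al., together with the elliptical potential argument (Dani et al., 2008).

### 1.2 Major Contributions

The hard part of the theorem is to show that little of $\theta^*$ lies outside the selected support. Wang et al. do this in their Lemmas 1, 5, 6 and 7. They compare the estimator with an oracle ridge estimator, split the Gram matrix into blocks, and control the off-diagonal block through an $\ell_1$ error bound. This uses a self-normalized inequality, a confidence ellipsoid, two applications of the matrix Bernstein inequality, and about $s^3$ exploration periods per epoch.

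We never bound the error of the estimator. If a support misses signal, then every parameter on it pays for that signal in every period, however the actions are chosen. A Gaussian integral transfers this statement to the best parameter on the support, and a union bound over supports finishes the argument. The remaining analysis is that of a correctly specified low-dimensional bandit.

Taking $n_0=2$, $\lambda=r^{-2}$, $\beta=r\sqrt L$ and $\gamma=5\sqrt L$ in Theorem 1 below gives the following special case.

**Corollary 1.** *Let the covariates and noises be independent standard Gaussians, and let $\|\theta^*\|\le r$ with $r\ge1$. Sparse-SupLinUCB can be tuned so that, with probability at least $1-9\delta$,*
$$R_T\lesssim(\sqrt{sT}+rs)\,\mathrm{polylog}(k,d,T,r,1/\delta).$$

**Notations.** We write $[v]_S$ for the restriction of $v$ to $S\subseteq[d]$, padded with zeros when convenient, and $\|v\|_A^2=v^\top Av$. The symbols $\lesssim$ and $\asymp$ hide absolute constants, and $\tilde O$ also hides logarithms. A variable $\xi$ is $V$-sub-Gaussian if $\mathbb Ee^{b\xi}\le e^{b^2V/2}$ for all real $b$. In that case $\mathbb P(|\xi|>x)\le2e^{-x^2/(2V)}$. Throughout, $k,T\ge2$ and $\delta\in(0,1)$.

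**Paper Organization.** Section 2 recalls the algorithm, Section 3 states the results, and Section 4 concludes. Appendix A proves a regret bound for general tuning, and Appendix B inserts the original tuning. The Supplementary Materials prove the lemmas.

## 2 Methodologies

Sparse-SupLinUCB has an integer parameter $n_0\ge2$ and positive parameters $\lambda,\beta,\gamma$. Put $Z=\lceil\log_2(\beta T)\rceil$. Time is divided into epochs $E_1,\dots,E_{\tilde\tau}$ of lengths $\max\{2^\tau,n_0\}$, the last possibly cut short. Thus $2^{\tilde\tau}\le2T$.

Let $S_0=\emptyset$. Actions in epoch $\tau$ are chosen from the restricted covariates $x_{t,i}=[X_{t,i}]_{S_{\tau-1}}$, and we write $x_t=x_{t,i_t}$.

**Pure exploration.** The first $n_0$ actions of the epoch are uniformly random. A fixed rule splits these periods evenly into groups $\Psi^1,\dots,\Psi^Z$. The first epoch has no other periods.

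**UCB stage.** In each later period $t$, the current groups define
$$
\Gamma^\zeta=\lambda I+\sum_{t'\in\Psi^\zeta}x_{t'}x_{t'}^\top,\qquad
\hat\theta^\zeta=(\Gamma^\zeta)^{-1}\sum_{t'\in\Psi^\zeta}x_{t'}Y_{t'},
$$
and the widths
$$
\omega^\zeta(i)=\gamma\Big(\sqrt{s/|E_{\tau-1}|}+\|x_{t,i}\|_{(\Gamma^\zeta)^{-1}}\Big).
$$
Start at level $\zeta=1$ with every action a candidate, and apply the first rule that fits.

- (a) If all candidates have width at most $1/\sqrt T$, play the one with the largest upper confidence bound, truncated at $\beta$. No group changes.
- (b) If all candidates have width at most $2^{-\zeta}\beta$, keep those whose estimate $\langle x_{t,i},\hat\theta^\zeta\rangle$ is within $2^{1-\zeta}\beta$ of the largest. Move to level $\zeta+1$.
- (c) Otherwise, play a candidate of width greater than $2^{-\zeta}\beta$ and add $t$ to $\Psi^\zeta$. The choice may use the widths and independent randomization.

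We always have $\gamma>1$, so every width exceeds $1/\sqrt T>2^{-Z}\beta$. Hence rule (a) is never used, and rule (c) is reached by level $Z$.

**Best subset selection.** At the end of the epoch, the pair $(S_\tau,\theta)$ minimizes
$$
\sum_{t\in E_\tau}(Y_t-\langle X_t,\theta\rangle)^2+\lambda\|\theta\|^2
\quad\text{subject to}\quad S_{\tau-1}\cup\operatorname{supp}\theta\subseteq S_\tau,\quad|S_\tau|\le\tau s .
$$
Wang et al. also project the minimizer onto a ball, which does not affect $S_\tau$.

## 3 Theoretical Results

### 3.1 Assumptions

The covariates $X_{t,i}$ are copies of a random vector $X$. The covariates, the noises and the algorithm's random draws are mutually independent.

**Assumption 1.** There are $\sigma\ge1$ and $\rho\in(0,\sigma]$ such that:

- (A1) $\langle X,v\rangle$ is centered and $\sigma^2\|v\|^2$-sub-Gaussian for every $v$;
- (A2) every coordinate of $X$ has variance at least $\rho$;
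- (A3) the coordinates of $X$ are independent.

**Assumption 2.** We have $|\operatorname{supp}\theta^*|\le s$ and $\|\theta^*\|\le r$, where $1\le s\le d$ and $r\ge1$.

**Assumption 3.** Each $\varepsilon_t$ is centered and $\nu^2$-sub-Gaussian, where $\nu\ge1$.

These are the assumptions of Wang et al. Their (A1) is printed with an extra factor $\sigma$ in the exponent on the left, and that version implies ours.

### 3.2 Regret Analysis of Sparse-SupLinUCB

Set
$$
L=\log(kTd/\delta),\qquad B=\sigma\sqrt{2L},\qquad m=s\tilde\tau,\qquad \ell=\log(8\sigma^2/\rho),
$$
$$
H=m\big(4L+\log(1+TB^2/\lambda)\big),\qquad n_1=128\,\sigma^2\ell H/\rho .
$$
Note that $L,\ell>1$ and $H=\tilde O(s)$. We first allow general tuning.

**Theorem 1.** *Let $n_0\ge2$, $\lambda>0$, $\beta\ge\sigma r\sqrt L$ and $\gamma\ge2\sqrt\lambda\,r+3\nu\sqrt L$. Under Assumptions 1–3, with probability at least $1-9\delta$,*
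$$
R_T\lesssim Br\,(n_0\tilde\tau+n_1+\tilde\tau ZH)+B\sqrt{(\lambda r^2+\nu^2H)T/\rho}+\gamma\sqrt{ZHT}. \tag{1}
$$

The original tuning gives the original bound.

**Theorem 2** (Wang et al., 2020, Theorem 2). *Let $\lambda>0$, $\Lambda=\log(kTd/(\delta\lambda))$, and*
$$
n_0\asymp\rho^{-1}(\nu\sigma\tilde\tau)^2s^3\Lambda^4,\qquad\beta=\sigma r\sqrt{sL},\qquad\gamma=\sigma(\sqrt\lambda+\nu+\sigma)L^{3/2}.
$$
*Under Assumptions 1–3, with probability at least $1-10\delta$,*
$$
R_T\le C\Big[\sqrt T+\Big(n_0\beta+\gamma\sqrt{sT\log(T)\big(\lambda+\log(\sigma dTk/\delta)\big)}\Big)\log(T)\log(\beta T)\Big]. \tag{2}
$$
*The constant $C$ depends only on $\rho$ and $r$. If $r\min\{1,\sqrt\lambda\}\le L$, one can take $C\lesssim1+\rho^{-1/2}$.*

This is the full original statement. In Wang et al., "probability $1-\delta$" is defined to mean $1-O(\delta)$. They introduce $\rho$ and $r$ as constants, and absorb them into $\lesssim$ at the ends of the proofs of their Lemmas 1 and 4. Section E shows that neither dependence can be removed.

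## 4 Conclusion

The regret bound for Sparse-SupLinUCB follows from one Gaussian integral and the classical analysis of SupLinUCB. The integral uses only that actions are chosen without looking outside the current support. The resulting Lemma 1 therefore applies equally to the Sparse-LinUCB algorithm of Wang et al. Independence of the coordinates remains essential to the argument.

# Appendix

## A Proof of Theorem 1

We begin with two observations about the covariates.

**Proposition 1.** *Let $\mathcal E$ be the event that $|\langle X_{t,i},v\rangle|\le B\|v\|$ for all $\tau$, $t\in E_\tau$ and $i$, whenever $v$ is a coordinate vector, $\theta^*$, or $[\theta^*]_{S_{\tau-1}^c}$. Then $\mathbb P(\mathcal E)\ge1-6\delta$.*

*Proof.* Each $v$ is determined before period $t$. So each of the $kT(d+2)$ inequalities fails with probability at most $2e^{-L}$. ∎

On $\mathcal E$ we have $\Delta_t\le2Br\le3\beta$. Also, let $|S|\le m$ and $\Gamma=\lambda I+\sum[X_t]_S[X_t]_S^\top$, summed over any set of periods. The determinant of a positive definite matrix is at most the product of its diagonal entries, so on $\mathcal E$,
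$$
0\le\log\det(\Gamma/\lambda)\le m\log(1+TB^2/\lambda). \tag{3}
$$

**Proposition 2.** *Condition on the epochs before $E_\tau$ and fix $S\supseteq S_{\tau-1}$. Let $\mathcal G_S$ be generated by all $[X_{t,i}]_S$ with $t\in E_\tau$ and by the algorithm's random draws. For $t\in E_\tau$, put $W_t=\langle X_t,[\theta^*]_{S^c}\rangle$. Then:*

1. *$i_t$ is determined by $\mathcal G_S$ and the earlier pairs $(W_{t'},\varepsilon_{t'})$;*
2. *given $\mathcal G_S$, all the variables $W_t,\varepsilon_t$ are independent, and $W_t$ has the law of $\langle X,[\theta^*]_{S^c}\rangle$, while $\varepsilon_t$ keeps its law.*

*Proof.* The first claim follows by induction, since $Y_t=\langle[X_t]_S,[\theta^*]_S\rangle+W_t+\varepsilon_t$. By (A3), $\varepsilon_t$ and the $k$ identically distributed vectors $[X_{t,i}]_{S^c}$ are independent of one another, of $\mathcal G_S$ and of the earlier pairs. Given the last two, $i_t$ is fixed. This proves the second claim. ∎

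*Proof of Theorem 1.* If $Z>T$, then (1) follows from $\Delta_t\le2Br$. Assume therefore that $Z\le T$. Write $u_\tau=\|[\theta^*]_{S_\tau^c}\|$ for the missed signal.

**Step 1. Upper bound the missed signal.** The following lemma is proved in Section C.1.

**Lemma 1.** *On $\mathcal E$, outside an event of probability at most $\delta$, every $\tau<\tilde\tau$ with $|E_\tau|\ge n_1$ satisfies*
$$u_\tau^2\le\frac{32\lambda r^2+128\nu^2H}{\rho|E_\tau|}.$$

Call epoch $\tau$ *long* if $2^{\tau-1}\ge n_1$. For a long epoch, Lemma 1 and the definition of $n_1$ give $\sigma^2u_{\tau-1}^2\le\nu^2+\lambda r^2/(4L)$.

**Step 2. Upper bound the prediction error.** For $t\in E_\tau$, let $\mu_{t,i}=\langle x_{t,i},[\theta^*]_{S_{\tau-1}}\rangle$ be the part of the mean reward carried by the current support. The following lemma is proved in Section C.2.

**Lemma 2.** *With probability at least $1-2\delta$, in every UCB period $t$ of every epoch $\tau$, and for all $i$ and $\zeta$,*
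$$
|\langle x_{t,i},\hat\theta^\zeta\rangle-\mu_{t,i}|\le\Big(\sqrt\lambda\,r+2\sqrt{L(\nu^2+\sigma^2u_{\tau-1}^2)}\Big)\|x_{t,i}\|_{(\Gamma^\zeta)^{-1}} .
$$

From now on, assume that $\mathcal E$ and the conclusions of both lemmas hold. This has probability at least $1-9\delta$. In a long epoch, the factor in parentheses is at most $2\sqrt\lambda\,r+3\nu\sqrt L\le\gamma$. So every estimate is within $\omega^\zeta(i)$ of $\mu_{t,i}$.

**Step 3. Elimination and elliptical potential.** Consider a UCB period $t$ of a long epoch. Whenever rule (b) is applied at level $\zeta$, every candidate's estimate is accurate to $2^{-\zeta}\beta$. By induction on the level, a maximizer of $\mu_{t,i}$ is kept, and every kept action has $\mu_{t,i}$ within $4\cdot2^{-\zeta}\beta$ of the maximum.

Suppose that $i_t$ is played at level $\zeta$, so that $\omega^\zeta(i_t)>2^{-\zeta}\beta$. If $\zeta\ge2$, the previous level gives $\max_i\mu_{t,i}-\mu_{t,i_t}\le8\omega^\zeta(i_t)$, and the unselected coordinates add at most $2Bu_{\tau-1}$ to the regret. If $\zeta=1$, then $\Delta_t\le3\beta\le6\omega^1(i_t)$. In both cases, with $w_t=\|x_t\|_{(\Gamma^\zeta)^{-1}}$,
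$$
\Delta_t\le\min\{2Br,\,8\gamma w_t\}+8\gamma\sqrt{s/|E_{\tau-1}|}+2Bu_{\tau-1}. \tag{4}
$$

Adding $t$ to its group multiplies $\det\Gamma^\zeta$ by $1+w_t^2$. By (3), each of the $Z$ log-determinants grows by at most $H$. Summing over the UCB stage of the epoch gives
$$
\sum_t\min\{1,w_t^2\}\le2\sum_t\log(1+w_t^2)\le2ZH. \tag{5}
$$

**Step 4. Putting all together.** The minimum in (4) is at most $2Br\min\{1,w_t^2\}+8\gamma\min\{1,w_t\}$. The UCB stage has at most $2^\tau$ periods, and $|E_{\tau-1}|\ge2^{\tau-1}$. By (5), the Cauchy–Schwarz inequality, Lemma 1 and $s\le H$, the regret of the UCB stage of a long epoch is
$$
\lesssim BrZH+2^{\tau/2}\Big(\gamma\sqrt{ZH}+B\sqrt{(\lambda r^2+\nu^2H)/\rho}\Big).
$$
Sum over $\tau$, using $\sum_\tau2^{\tau/2}\lesssim\sqrt T$. There remain at most $n_0\tilde\tau$ exploration periods, and at most $4n_1$ UCB periods in epochs that are not long. Each costs at most $2Br$. This proves (1). ∎

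## B Proof of Theorem 2

Let $L_0\ge4$ be a large absolute constant. On $\mathcal E$, the bound $R_T\le3\beta T$ already gives the theorem in each of the following cases.

- $n_0\ge T$.
- $L<L_0$, because then $T\le e^{L_0}$.
- $L<r\min\{1,\sqrt\lambda\}$, because then $T\le e^r$. This is the only case in which $C$ depends on $r$.
- $\lambda\ge\sqrt T$ and $r\le L$, because then $\gamma\sqrt{sT\lambda}\ge\beta T$.

Outside these cases we have $\sqrt\lambda\,r\le(1+\sqrt\lambda)L$ and $\Lambda\ge L/2$. The first inequality shows that $\gamma$ satisfies the hypothesis of Theorem 1, and that $B(\sqrt\lambda\,r+\nu)\lesssim\gamma$.

Since $n_0<T$, we also have $\sigma\le\sigma^2/\rho\lesssim T$. Hence $\ell\lesssim L$, $H\lesssim m\Lambda$ and $n_1+H\lesssim n_0$. Thus (1) becomes
$$
R_T\lesssim n_0\beta\tilde\tau Z+\gamma\big(\rho^{-1/2}+\sqrt Z\big)\sqrt{HT}. \tag{6}
$$
If $\lambda\ge e^{-L}$, then $H\lesssim sL\log T$. Since $\tilde\tau\lesssim\log T$ and $Z\lesssim\log(\beta T)$, (6) implies (2).

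For $\lambda<e^{-L}=\delta/(kTd)$, we must remove the term $\log(1/\lambda)$ from $H$. This is our only use of pure exploration. Put $q=\rho/(32\sigma^2\ell)$ and $n'=\lfloor n_0/Z\rfloor$. The following lemma is proved in Section D.

**Lemma 3.** *If $\lambda\le1$ and $n'q\ge m\Lambda$, then Theorem 1 holds, with probability at least $1-10\delta$, with $H$ replaced throughout by $H'=m(4L+\log(1+TB^2))$.*

In the present case $r\le L/\sqrt\lambda$, so $Z\lesssim\Lambda$ and $n_0q/Z\gtrsim m\Lambda^2$. The lemma therefore applies when $L_0$ is large enough. So (6) holds with $H'\lesssim sL\log T$ in place of $H$, which gives (2). ∎

# Supplementary Materials

## C Proof of Auxiliary Lemmas in Theorem 1

### C.1 Proof of Lemma 1

We need one scalar inequality. It says that no constant can cancel a fresh random signal.

**Lemma 4.** *If $a>0$ and $a\ge2\sigma^2\ell\|v\|^2$, then for every $c\in\mathbb R$,*
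$$\mathbb E\,e^{-(c+\langle X,v\rangle)^2/a}\le e^{-\rho\|v\|^2/(8a)}.$$

*Proof.* Assume $v\ne0$. Let $X'$ be an independent copy of $X$, and put $U=\langle X-X',v\rangle^2/2$. Since $(c+w)^2+(c+w')^2\ge(w-w')^2/2$, the square of the left side is at most $\mathbb Ee^{-U/a}$.

We have $\mathbb EU\ge\rho\|v\|^2$ and $\mathbb P(U>x)\le2e^{-x/(2\sigma^2\|v\|^2)}$. Integrating the tail from $a$ gives
$$\mathbb E\min\{U,a\}\ge\rho\|v\|^2-4\sigma^2\|v\|^2e^{-\ell}=\rho\|v\|^2/2 .$$
Finally, $e^{-x}\le1-\min\{x,1\}/2$ for $x\ge0$. Hence $\mathbb Ee^{-U/a}\le1-\rho\|v\|^2/(4a)\le e^{-\rho\|v\|^2/(4a)}$. ∎

*Proof of Lemma 1.* Condition on the earlier epochs and let $n=|E_\tau|$. Define the excess loss and its penalized minimum on a support $S$ by
$$
F(\theta)=\sum_{t\in E_\tau}\big[(Y_t-\langle X_t,\theta\rangle)^2-\varepsilon_t^2\big],\qquad
Q_S=\min_{\theta\in\mathbb R^S}\big\{F(\theta)+\lambda\|\theta\|^2\big\}.
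$$
The set $S_{\tau-1}\cup\operatorname{supp}\theta^*$ is feasible and $F(\theta^*)=0$. Therefore $Q_{S_\tau}\le\lambda r^2$.

Fix a feasible $S$ and $\theta\in\mathbb R^S$. Put $u=\|[\theta^*]_{S^c}\|$ and $a=8(\nu^2+\sigma^2\ell u^2)$. The $t$-th term of $F(\theta)$ is $D_t^2+2D_t\varepsilon_t$, where
$$D_t=\langle X_t,\theta^*-\theta\rangle=c_t+W_t,\qquad c_t=\langle[X_t]_S,[\theta^*]_S-\theta\rangle .$$
Let $\mathbb E_t$ denote expectation given $\mathcal G_S$ and the earlier pairs. By Proposition 2, this conditioning fixes $c_t$. Integrating first over $\varepsilon_t$, and then over $W_t$ by Lemma 4, we get
$$
\mathbb E_t\,e^{-2(D_t^2+2D_t\varepsilon_t)/a}\le\mathbb E_t\,e^{-2D_t^2/a+8\nu^2D_t^2/a^2}\le\mathbb E_t\,e^{-D_t^2/a}\le e^{-\rho u^2/(8a)} .
$$
Iterating over the epoch yields
$$
\mathbb E\,e^{-2F(\theta)/a}\le e^{-n\rho u^2/(8a)} . \tag{7}
$$

Now average (7) over $\theta\in\mathbb R^S$ with the Gaussian density $(2\lambda/(\pi a))^{|S|/2}e^{-2\lambda\|\theta\|^2/a}$. Let $\Gamma=\lambda I+\sum_{t\in E_\tau}[X_t]_S[X_t]_S^\top$, and let $\hat\theta_S$ attain $Q_S$. Then $F(\theta)+\lambda\|\theta\|^2=Q_S+\|\theta-\hat\theta_S\|_\Gamma^2$, so the integral is explicit:
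$$
\mathbb E\big[\det(\Gamma/\lambda)^{-1/2}e^{-2Q_S/a}\big]\le e^{-n\rho u^2/(8a)} . \tag{8}
$$
By Markov's inequality, with probability at least $1-e^{-mL}$,
$$
\frac{n\rho u^2}{8a}\le\frac{2Q_S}{a}+\frac12\log\det(\Gamma/\lambda)+mL . \tag{9}
$$

There are at most $(d+1)^m$ feasible sets in each of at most $T$ epochs, and $T(d+1)^me^{-mL}\le\delta$. So outside an event of probability $\delta$, (9) holds for all of them, including $S=S_\tau$. On $\mathcal E$, the last two terms of (9) sum to at most $H$ by (3). Hence
$$
n\rho u_\tau^2\le16\lambda r^2+64\nu^2H+64\sigma^2\ell H u_\tau^2 .
$$
If $n\ge n_1$, the last term is at most half the left side, and the lemma follows. ∎

### C.2 Proof of Lemma 2

Condition on the earlier epochs and on $\mathcal G_S$, with $S=S_{\tau-1}$. By Proposition 2, the run within the epoch is a function of the independent variables $\eta_{t'}=W_{t'}+\varepsilon_{t'}$. These are $V$-sub-Gaussian with $V=\nu^2+\sigma^2u_{\tau-1}^2$, and $Y_{t'}=\langle x_{t'},[\theta^*]_S\rangle+\eta_{t'}$.

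Fix $t$, $\zeta$, a set $A$ of periods, and an action for each period of $A$. Let $\mathcal R$ be the event that, just before period $t$, group $\zeta$ consists of $A$ with these actions.

Whether a period joins one of the groups $1,\dots,\zeta$, and if so which group and with which action, is decided by the covariates stored in these groups and the rewards stored in groups $1,\dots,\zeta-1$. Suppose that $\mathcal R$ holds and we alter $(\eta_{t'})_{t'\in A}$. The groups are disjoint, so induction on the periods shows that none of those data changes before $t$. Thus $\mathcal R$ still holds. It follows that $\mathcal R$ depends only on the variables outside $A$, and conditioning on it preserves the law of $(\eta_{t'})_{t'\in A}$.

Given $\mathcal R$, write $x=x_{t,i}$ and $\Gamma=\Gamma^\zeta$. Then
$$
\langle x,\hat\theta^\zeta\rangle-\mu_{t,i}=-\lambda x^\top\Gamma^{-1}[\theta^*]_S+\sum_{t'\in A}(x^\top\Gamma^{-1}x_{t'})\,\eta_{t'} .
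$$
Since $\Gamma\succeq\lambda I$, the first term is at most $\sqrt\lambda\,r\|x\|_{\Gamma^{-1}}$ in absolute value. The coefficients in the sum are fixed, and their squares add up to at most $\|x\|_{\Gamma^{-1}}^2$. So the sum exceeds $2\sqrt{LV}\|x\|_{\Gamma^{-1}}$ in absolute value with probability at most $2e^{-2L}$.

Average over the events $\mathcal R$ and take a union bound over $(t,i,\zeta)$. The total failure probability is at most $2kT^2e^{-2L}\le2\delta$. ∎

## D Proof of Auxiliary Lemma in Theorem 2

*Proof of Lemma 3.* The bound (3) was used only in (5) and after (9). We replace both uses.

Increasing $a$ in Lemma 4 when necessary gives, for all $v$ and all $a>0$,
$$\mathbb Ee^{-\langle X,v\rangle^2/a}\le\max\{e^{-\rho\|v\|^2/(8a)},\,e^{-2q}\}.$$
In the first $n'$ periods of an epoch, the $X_t$ are independent copies of $X$. In deriving (7), use this bound for those periods, with $v=\theta^*-\theta$. We have $\|v\|^2=u^2+\|\theta-[\theta^*]_S\|^2$ and $\rho u^2/(8a)\le q$. So the right side of (7) gains the factor
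$$
\max\big\{e^{-n'\rho\|\theta-[\theta^*]_S\|^2/(8a)},\,e^{-n'q}\big\}\le e^{-2\|\theta-[\theta^*]_S\|^2/a}+\lambda^{m/2},
$$
where we used $n'q\ge m\Lambda$, which also implies $n'\rho\ge16$.

The Gaussian average of this factor is at most $2\lambda^{|S|/2}$. Thus (8) becomes
$$
\mathbb E\big[(\det\Gamma)^{-1/2}e^{-2Q_S/a}\big]\le2e^{-n\rho u^2/(8a)} .
$$
On $\mathcal E$ we have $\log\det\Gamma\le m\log(1+TB^2)$, so Lemma 1 holds with $H'$.

Next, let $\Gamma_0$ be the initial matrix of a group, which is built from at least $n'$ exploration periods. The same calculation on those periods, with $\theta^*$ and the noises replaced by zero, gives $\mathbb E(\det\Gamma_0)^{-1/2}\le2$. By Markov's inequality, $\log\det\Gamma_0\ge-4L$ for all groups in all epochs, except with probability $2T^2e^{-2L}\le\delta$. Each log-determinant then grows by at most $H'$, so (5) also holds with $H'$. ∎

## E The Constants $\rho$ and $r$

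This section is not needed for the proofs. It shows that $C$ in (2) must depend on both $\rho$ and $r$. In both examples the noise is standard Gaussian, $\sigma=\nu=1$, $\delta$ is small and fixed, and $T\to\infty$.

**Dependence on $\rho$.** Take $s=r=\lambda=1$, $k=T$, $d=T^2$ and $\rho=T^{-1/2}$. Let each coordinate equal $\pm1$ with probability $\rho/2$ each, and $0$ otherwise. Under $\theta^*=0$, some coordinate $j$ is ever selected with probability at most $\tilde\tau/d$.

Now let $\theta^*=T^{-1/4}e_j$. Until $j$ is selected, $[X_t]_j$ is a fresh draw. So the two runs, stopped at that time, have Kullback–Leibler divergence at most $T\rho T^{-1/2}/2=1/2$. By Pinsker's inequality, $j$ is never selected with probability at least $1/2-o(1)$. On that event, up to probability $o(1)$, every period offers an action with $j$-th coordinate $1$, and only $o(T)$ periods play one. Thus $R_T\gtrsim T^{3/4}$, while the bracket in (2) is $\tilde O(\sqrt T)$.

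**Dependence on $r$.** Take $k=d=s=2$, $\rho=1/4$, $r=T$, $\lambda=T^{1/4}$ and $\theta^*=(T/4)(1,3)$. Let $X$ be uniform on $\{\pm1\}\times\{\pm1/2\}$. Almost surely $S_\tau=\{1,2\}$ for $\tau\ge1$.

All widths are $\tilde O(T^{1/8})$, so the groups with $2^{-\zeta}\beta\ge\sqrt T$ keep their initial size $|\Psi^\zeta|\asymp\log^5T$. By Hoeffding's inequality, with probability $1-o(1)$ they all satisfy
$$\hat\theta^\zeta=\tfrac14|\Psi^\zeta|\,T^{3/4}\big((1,3/4)+o(1)\big).$$
With probability $1/8$, a period offers the two actions $\pm(1,-1/2)$. In the UCB stage, these estimators then eliminate the better one, at cost $T/4$. Thus $R_T\gtrsim T^2$ with probability $1-o(1)$, while the bracket in (2) is $\tilde O(T)$.
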